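\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\Lex}{Lex}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\aff}{aff}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\hcomp}{h_{\mathrm{comp}}}
\newcommand{\hconv}{h_{\mathrm{conv}}}

\begin{document}

\title[Data-compatibility and convergence]{The number of limits needed for data-compatibility and for convergence}
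\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An iterative process is data-compatible if its iterates approach the solution set, and convergent if they approach one solution. We compare the two requirements for the successive minimization of $k-1$ convex functions over the fixed point set of a nonexpansive operator in a Hilbert space of dimension $d$. For all $k$ and $d$ we find the least number of iterated limits that a method based on exact evaluations of the data must take. For $k\ge2$ and $2\le d<\infty$ this number is $\min\{k-1,d-1\}$ for data-compatibility and $\min\{k,d-1\}$ for convergence. In infinite dimension both numbers equal $k$. In particular, no iterative process approaches the solution in norm for all problems of minimizing a linear function over a fixed point set in such a space, even when the solution is unique. We also find the number of limits for projection methods with inconsistent constraints and with disjoint hard and soft constraints.
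\end{abstract}

\maketitle

\section{Introduction}

Let $T$ be a nonexpansive operator on a real Hilbert space $H$ and let $f$ be a convex target function. There are two natural things to ask of an iterative process that minimizes $f$ over the fixed point set $\Fix(T)$. One is that its iterates converge to a solution. The other is that, for every tolerance, they eventually stay within that tolerance of the solution set and of the optimal value. Censor, Zaknoon and Zaslavski \cite{CZZ} called points with the latter property \emph{data-compatible} and proposed to aim at such points instead of at convergence. They proved that the Hybrid Subgradient Method (HSM) achieves this when $T(H)$ is relatively compact and the orbits of $T$ converge. They also pointed out that general conditions for data-compatibility were lacking.

This leaves several questions. Is data-compatibility easier than convergence, or would a better algorithm converge? Is compactness a requirement of the HSM or of the problem? What happens when there are more priorities, as when hard constraints come first, soft constraints second and the target function third?

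We answer these questions by counting limits. A problem with $k$ levels consists of finding the fixed points of $T$ and then minimizing $k-1$ convex functions in turn, each over the solutions of the preceding level. An ordinary iterative process takes one limit. A method that runs such a process to its limit for each value of a parameter, and then lets the parameter tend to zero, takes two, and so on. Let $\hcomp(k,d)$ and $\hconv(k,d)$ be the least numbers of limits with which data-compatibility and convergence, respectively, can be guaranteed for all problems with $k$ levels in dimension $d$. Our main result, Theorem \ref{thm:main}, is the following table.
\[
\begin{array}{c|ccc}
 & d\le 2 & 3\le d<\infty & d=\infty\\ \hline
\hcomp(k,d) & 1 & \max\{1,\min\{k-1,d-1\}\} & k\\
\hconv(k,d) & 1 & \min\{k,d-1\} & k
\end{array}
\]

Thus data-compatibility saves a limit precisely when $2\le k<d<\infty$, and it never saves more than one. In infinite dimension the saving disappears, so no algorithm can dispense with the compactness assumption of \cite{CZZ}. Each further level costs a limit until the count reaches $d-1$, and after that further levels are free. The lower bounds allow exact evaluations, unlimited memory and arbitrary, even discontinuous or noncomputable, rules for choosing the iterates.

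Earlier positive results are of three kinds. For smooth and strongly convex $f$ the hybrid steepest descent method of Yamada \cite{Yamada} converges in norm. For merely convex $f$ in finite dimension, the distance to the solution set was shown to vanish by Ogura and Yamada \cite{OY}, Cabot \cite{Cabot} and Solodov \cite{Solodov}. Convergence to a solution has been obtained under growth or summability conditions on the first level, see Attouch and Czarnecki \cite{AC} and the recent work of Bo\c{t}, Chenchene, Csetnek and Hulett \cite{BCCH1,BCCH2}.

On the negative side, Zhang, Chen, Xu and Zhang \cite{ZCXZ} showed that zero-respecting methods cannot approximate the optimal value of a two-level problem within a prescribed number of steps. Bastounis, Hansen and Vla\v{c}i\'{c} \cite{BHV} found barriers to computing minimizers to a prescribed accuracy from inexact input. Abernethy, Schapire and Syed \cite{ASS} exhibited a compact convex set on which lexicographic maximization is unstable. These results concern finite termination or a particular relaxation, and they do not determine the number of limits.

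The paper is organized as follows. Section \ref{sec:def} contains the definitions and Section \ref{sec:origin} describes the origin of the notions and tools. In Section \ref{sec:alg} we give an algorithm that yields the upper bounds in terms of $k$. The upper bound in terms of $d$ is proved in Section \ref{sec:dim}. In Section \ref{sec:hard} we construct data with prescribed solution sets, and in Section \ref{sec:main} we use them to prove the main result. Section \ref{sec:proj} treats inconsistent constraints and hard and soft constraints. In Section \ref{sec:tame} we show that one limit suffices for semi-algebraic data.

\section{Data-compatibility with several limits}\label{sec:def}

Throughout, $H$ is a real Hilbert space of dimension $d\ge1$, where $d=\infty$ stands for any infinite dimension, and $\Omega$ is its closed unit ball. The metric projection onto a nonempty closed convex set $C$ is $P_C$, and $\SOL(f,C)$ is the set of minimizers of $f$ over $C$. We write $\N=\{1,2,\dots\}$. Standard facts about convex functions and nonexpansive operators can be found in \cite{BC}.

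\subsection{The data}

\begin{definition}\textbf{Data with $k$ levels.}
Let $k\ge1$. Data with $k$ levels consist of a nonexpansive operator $T:H\to\Omega$ and convex $1$-Lipschitz functions $f_2,\dots,f_k:H\to\R$, each with a fixed selection of subgradients. We put
\begin{equation}
S_1:=\Fix(T),\qquad S_j:=\SOL(f_j,S_{j-1}),\quad j=2,\dots,k,
\end{equation}
and call $S_k$ the solution set.
\end{definition}

The sets $S_j$ are nonempty, closed and convex, by the Browder--G\"ohde--Kirk theorem and weak compactness. The problem of \cite{CZZ} is the case $k=2$. The radius of $\Omega$ is immaterial, because we can replace $T$ and $f_j$ by $T(R\,\cdot)/R$ and $f_j(R\,\cdot)/R$. We use larger balls in the lower bounds.

\begin{definition}\textbf{Finite algorithm.}
A \emph{query} is a point $x\in H$. Its \emph{answer} consists of $Tx$, the values $f_j(x)$ and the selected subgradients at $x$, all exact. A \emph{finite algorithm} is a deterministic rule which, given the answers received so far, either makes another query or stops and outputs a point of $H$, and which stops for all data.
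\end{definition}

The number of queries may depend on the data.

\subsection{Towers of algorithms}

\begin{definition}\textbf{Data-compatible and convergent towers.}
A \emph{tower of height} $h\ge1$ is a family of finite algorithms indexed by $\bn=(n_1,\dots,n_h)\in\N^h$. Denote their outputs by $x_{\bn}$. The tower is \emph{data-compatible} if, for all data,
\begin{equation}\label{eq:comp}
\limsup_{n_h\to\infty}\cdots\limsup_{n_1\to\infty}\dist(x_{\bn},S_k)=0.
\end{equation}
It is \emph{convergent} if, for all data, the successive limits in
\begin{equation}
\lim_{n_h\to\infty}\cdots\lim_{n_1\to\infty}x_{\bn}
\end{equation}
exist in norm and the last one belongs to $S_k$. The least heights of such towers are denoted by $\hcomp(k,d)$ and $\hconv(k,d)$.
\end{definition}

A convergent tower is data-compatible, so $\hcomp\le\hconv$. Every iterative process with finitely many queries per step is a tower of height one. For such a process, \eqref{eq:comp} says that for each $\tau>0$ and all large $n$,
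\[
\dist(x_n,S_k)\le\tau\quad\text{and}\quad f_j(x_n)\le f_j(z)+\tau\quad\text{for all } z\in S_k,\ 2\le j\le k.
\]
This is the $(\tau,\bar L)$-compatibility of \cite{CZZ} with $\bar L=1$.

\begin{problem}\label{prob}
Determine $\hcomp(k,d)$ and $\hconv(k,d)$ for all $k$ and $d$.
\end{problem}

\section{Origin and motivation}\label{sec:origin}

Problem \ref{prob} is prompted by \cite[Subsection 2.3]{CZZ}, where data-compatibility is set against convergence, and by the hard and soft constraints of \cite[Section 9]{CZZ}. Towers of algorithms go back to Doyle and McMullen \cite{DM}. The least height of a convergent tower is a version of the solvability complexity index of Hansen \cite{Hansen}, see also \cite{BCHNS}. Colbrook \cite{Colbrook} used descriptive set theory to bound this index from below for spectral problems.

The algorithm of Section \ref{sec:alg} combines two classical devices, Polyak's switching rule \cite{Polyak} and hierarchical penalization \cite{Attouch,Cabot}. Neumann \cite{Neumann} realized convex sets given by enumerated constraints as fixed point sets of computable nonexpansive operators. Our first level is built in the same spirit, together with a variant of the resisting oracle of Nemirovsky and Yudin \cite{NY}. The two steps that produce the exact count are Lemma \ref{lem:lift}, which exchanges one Borel class for one level and one dimension, and Proposition \ref{prop:dim}, which shows that the extra dimension cannot be avoided.

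\section{The algorithm}\label{sec:alg}

Put $f_{k+1}:=\frac12\|\cdot\|^2$ and $S_{k+1}:=\SOL(f_{k+1},S_k)=\{P_{S_k}0\}$. The following algorithm uses the first $l$ levels, where $l\in\{k,k+1\}$ and $l\ge2$.

\begin{algorithm}\label{alg}\textbf{Nested Switching Subgradient Method.}

\textbf{Initialization}: Given $\bn\in\N^{l-1}$, let $\varepsilon:=1/n_1$, $L:=k+1$, $y^0:=0$ and
\begin{equation}\label{eq:F}
F_l:=f_l,\qquad F_j:=f_j+\frac1{n_j}F_{j+1},\quad j=l-1,\dots,2.
\end{equation}

\textbf{Iterative step}: For $i=0,1,\dots,L^2n_1^2$, call $y^i$ \emph{admissible} if $\|y^i-Ty^i\|\le\varepsilon$. Form $s^i\in\partial F_2(y^i)$ from the answer at $y^i$ and put
\[
y^{i+1}:=\begin{cases}P_\Omega(y^i-\varepsilon L^{-2}s^i),&\text{if $y^i$ is admissible},\\[2pt] \frac12(y^i+Ty^i),&\text{otherwise}.\end{cases}
\]

\textbf{Output}: $x_{\bn}$ is the first admissible iterate with the least value of $F_2$.
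\end{algorithm}

\begin{lemma}\label{lem:switch}
The output is well defined, belongs to $\Omega$ and satisfies
\[
\|x_{\bn}-Tx_{\bn}\|\le 1/n_1,\qquad F_2(x_{\bn})\le\min_{S_1}F_2+1/n_1.
\]
\end{lemma}

\begin{proof}
All iterates lie in $\Omega$, so $\|s^i\|\le L$. Let $z\in\SOL(F_2,S_1)$. If $y^i$ is not admissible, then the parallelogram law and nonexpansiveness give
\[
\|y^{i+1}-z\|^2\le\|y^i-z\|^2-\varepsilon^2/4.
\]
If $y^i$ is admissible and $F_2(y^i)>F_2(z)+\varepsilon$, then the subgradient inequality gives
\[
\|y^{i+1}-z\|^2\le\|y^i-z\|^2-2\varepsilon^2/L^2+\varepsilon^2/L^2.
\]
In both cases the decrease is at least $\varepsilon^2/L^2$. Since $\|y^0-z\|\le1$, this cannot happen in all $L^2n_1^2+1$ steps.
\end{proof}

\begin{theorem}\label{thm:levels}
With $l=k+1$, Algorithm \ref{alg} is a convergent tower of height $k$. If $d<\infty$ and $l=k\ge2$, it is a data-compatible tower of height $k-1$.
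\end{theorem}

\begin{proof}
Let $Z_1:=\{x_{\bn}\}$ and $Z_j:=\SOL(F_j,S_{j-1})$ for $2\le j\le l$. The set $Z_j$ depends only on $n_j,\dots,n_{l-1}$, and $Z_l=S_l$. Fix $j<l$ and the indices after $n_j$. For each value $n$ of $n_j$ choose any $u_n\in Z_j$. We claim that all weak cluster points of $\{u_n\}$ lie in $S_j$ and that
\begin{equation}\label{eq:limsup}
\limsup_{n\to\infty}F_{j+1}(u_n)\le\min_{S_j}F_{j+1}.
\end{equation}
For $j=1$ this follows from Lemma \ref{lem:switch} and the demiclosedness of $I-T$. For $j\ge2$ and $z\in S_j$ we have
\[
0\le f_j(u_n)-f_j(z)\le\frac1n\bigl(F_{j+1}(z)-F_{j+1}(u_n)\bigr).
\]
This gives \eqref{eq:limsup} and $f_j(u_n)\to f_j(z)$, and the claim follows by weak lower semicontinuity. Consequently all weak cluster points lie in $Z_{j+1}$.

If $l=k+1$, then $F_{j+1}=\Phi+\mu\|\cdot\|^2$ with $\Phi$ convex and continuous and $\mu>0$. Hence $Z_{j+1}$ is a single point $z$ and $u_n\rightharpoonup z$. Since $\liminf\Phi(u_n)\ge\Phi(z)$, \eqref{eq:limsup} yields $\limsup\|u_n\|\le\|z\|$, so $u_n\to z$. Thus the successive limits of $x_{\bn}$ are the points of $Z_2,\dots,Z_{k+1}$, and the last one is $P_{S_k}0$.

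If $d<\infty$ and $l=k$, then $\dist(u_n,Z_{j+1})\to0$ for every choice of the $u_n$. The numbers $\delta_j:=\sup_{u\in Z_j}\dist(u,S_k)$ therefore satisfy $\limsup_{n_j\to\infty}\delta_j\le\delta_{j+1}$. Since $\delta_k=0$, \eqref{eq:comp} follows.
\end{proof}

\section{A bound that depends only on the dimension}\label{sec:dim}

\subsection{Borel classes}

Let $X$ be a separable metrizable space. The open sets form the class $\Sigma^0_1$, the complements of $\Sigma^0_p$ sets form $\Pi^0_p$, and the countable unions of $\Pi^0_p$ sets form $\Sigma^0_{p+1}$. Further, $\Delta^0_p:=\Sigma^0_p\cap\Pi^0_p$. A map from $X$ to a separable metric space is \emph{of class} $h\ge0$ if the preimages of open sets are $\Sigma^0_{h+1}$. Class $0$ means continuity. We denote the Cantor space $\{0,1\}^{\N}$ by $\mathcal C$.

We use two classical results, see \cite[22.4, 22.15, 22.16, 24.3, 24.10]{Kechris}.
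\begin{itemize}
\item[(B1)] Let $p\ge2$. Some $\Sigma^0_p$ subset of $\mathcal C$ is not $\Pi^0_p$. Any two disjoint $\Pi^0_p$ subsets of $\mathcal C$ can be separated by a $\Delta^0_p$ set, while some pair of disjoint $\Sigma^0_p$ subsets cannot.
\item[(B2)] A real function on $X$ is of class $h\ge1$ if and only if it is the pointwise limit of a sequence of functions of class $h-1$.
\end{itemize}
The next two facts follow from the definitions.
\begin{itemize}
\item[(B3)] A continuous function of finitely many maps of class $h$ is of class $h$. A map is of class $h$ if $X$ is covered by countably many $\Sigma^0_{h+1}$ sets on each of which it is of class $h$.
\item[(B4)] Let $g$ be of class $1$, and let $X_g$ be $X$ with the topology of the graph of $g$. This topology is separable and metrizable, is finer than that of $X$, and makes $g$ continuous. Its open sets are $\Sigma^0_2$ in $X$. Hence a map of class $h$ on $X_g$ is of class $h+1$ on $X$.
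\end{itemize}

\subsection{Solution sets in finite dimension}

In this subsection $H=\R^d$. Let $\mathcal K$ be the space of nonempty compact convex subsets of $\Omega$ with the Hausdorff metric, and let $\mathcal F$ be the space of continuous convex functions on $\Omega$ with the uniform metric. A map $K:X\to\mathcal K$ is \emph{upper semicontinuous} (usc) if $\{\omega\mid K(\omega)\subset V\}$ is open for each open $V$. Equivalently, $\{(\omega,x)\mid x\in K(\omega)\}$ is closed. We need three elementary facts.
\begin{itemize}
\item[(U1)] A usc map is of class $1$. Indeed, the topology of $\mathcal K$ is generated by the conditions $K\subset V$ and $K\cap V\ne\varnothing$ with $V$ open. The second condition defines a $\Sigma^0_2$ subset of $X$ because $V$ is a countable union of closed sets.
\item[(U2)] A finite intersection of usc maps is nonempty on a closed subset of $X$ and is usc there.
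\item[(U3)] If $K:X\to\mathcal K$ and $f:X\to\mathcal F$ are continuous, then $\SOL(f,K)$ is usc (Berge's maximum theorem).
\end{itemize}
We write $\Lex(K;g_1,\dots,g_m)$ for the result of minimizing $g_1,\dots,g_m$ in turn, starting from $K$. For $m=0$ it is $K$.

\begin{lemma}\label{lem:aff}
Let $K:X\to\mathcal K$ be usc. For $s\ge0$ and $n\in\N$, let $Y_{s,n}$ be the set on which $K$ contains a closed $s$-dimensional ball of radius $1/n$ (a point, if $s=0$). Let $X_{s,n}$ be the part of $Y_{s,n}$ on which $\dim K=s$. Then $Y_{s,n}$ is closed, $X_{s,n}$ is $\Pi^0_2$, and $\Lambda:=\Omega\cap\aff K$ is continuous on $X_{s,n}$.
\end{lemma}

\begin{proof}
Let $\omega_i\to\omega$, and let $D_i\subset K(\omega_i)$ be such balls. Every subsequence has a further subsequence along which the centers of the $D_i$ and orthonormal bases of their direction spaces converge. The limit is an $s$-dimensional ball $D\subset K(\omega)$ of radius $1/n$. Thus $Y_{s,n}$ is closed, and $X_{s,n}=Y_{s,n}\setminus\bigcup_{n'}Y_{s+1,n'}$ is $\Pi^0_2$.

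If $\omega_i,\omega\in X_{s,n}$, then $\aff K(\omega_i)=\aff D_i$ and $\aff K(\omega)=\aff D$. An affine subspace that meets $\Omega$ does so in its ball of center $c$ and radius $(1-\|c\|^2)^{1/2}$, where $c$ is its point of least norm. Hence $\Lambda(\omega_i)\to\Lambda(\omega)$ along the further subsequence, and therefore along the whole sequence.
\end{proof}

\begin{proposition}\label{prop:dim}
Let $r\ge1$ and $m\ge0$. Let $K:X\to\mathcal K$ be usc with $\dim K\le r$ everywhere, and let $g_1,\dots,g_m:X\to\mathcal F$ be continuous. Then $S:=\Lex(K;g_1,\dots,g_m)$ is of class $r$.
\end{proposition}

\begin{proof}
We use induction on $r$, for all $X$ and $m$ simultaneously. On each $X_{r,n}$ the maps $M_j:=\SOL(g_j,\Lambda)$ are usc, by Lemma \ref{lem:aff} and (U3).

Let $r=1$. Then $X_{1,n}=Y_{1,n}$ is closed, and on it $\Lambda$ is a segment. The function $g_j$ is strictly monotone on each component of $\Lambda\setminus M_j$. Hence, for every segment or point $J\subset\Lambda$,
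\[
\SOL(g_j,J)=P_J(M_j).
\]
The right-hand side depends continuously on $(J,M_j)$. So on $X_{1,n}$ the map $S$ is a continuous function of $K,M_1,\dots,M_m$, and it is of class $1$ there by (U1) and (B3).

We must also treat the points where $K$ is a singleton. Let $\mathcal U\subset\mathcal K$ be open. Let $O$ be the union of the sets $\{\omega\mid K(\omega)\subset V\}$ over all open $V$ such that every member of $\mathcal K$ contained in $V$ belongs to $\mathcal U$. The set $O$ is open, and $O\subset S^{-1}(\mathcal U)$ because $S\subset K$. It contains every $\omega\in S^{-1}(\mathcal U)$ for which $K(\omega)$ is a singleton, as we see by taking a small ball for $V$. Therefore
\[
S^{-1}(\mathcal U)=O\cup\bigcup_n\bigl(X_{1,n}\cap S^{-1}(\mathcal U)\bigr)
\]
is $\Sigma^0_2$, which settles the case $r=1$.

Let $r\ge2$. The sets $X_{s,n}$ with $s\le r$ cover $X$ and are $\Pi^0_2$, hence $\Sigma^0_{r+1}$. By (B3) we may consider each of them separately. For $s<r$ the induction hypothesis applies, so we assume that $X=X_{r,n}$. Put
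\[
N_0:=K,\qquad N_j:=K\cap M_1\cap\dots\cap M_j\quad(1\le j\le m),\qquad N_{m+1}:=\varnothing.
\]
If $N_j\ne\varnothing$, then $N_j=\Lex(K;g_1,\dots,g_j)$. By (U2), the sets on which $N_j\ne\varnothing=N_{j+1}$, for $0\le j\le m$, are differences of closed sets, and they cover $X$. Using (B3) again, we assume that $X$ is one of them. Then $N_j$ is usc, hence of class $1$. If $j=m$ we are done.

If $j<m$, we pass to the finer topology of (B4) in which $N_j$ is continuous. In this topology $K':=\SOL(g_{j+1},N_j)$ is usc by (U3). Moreover, $\dim K'\le r-1$. Otherwise $K'$ would contain a nonempty relatively open subset of $\Lambda$. Since $g_{j+1}$ is constant on $K'$, the points of this subset would be local, hence global, minimizers of $g_{j+1}$ over $\Lambda$, contrary to $N_{j+1}=\varnothing$. By the induction hypothesis, $S=\Lex(K';g_{j+2},\dots,g_m)$ is of class $r-1$ in the finer topology. By (B4) it is of class $r$ in the original one.
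\end{proof}

Exact answers save one more dimension, because a solution set with interior points can be recognized after finitely many queries.

\begin{theorem}\label{thm:dim}
If $d<\infty$, then $\hconv(k,d)\le\max\{1,d-1\}$ for every $k$.
\end{theorem}

\begin{proof}
Put $r:=\max\{1,d-1\}$. The \emph{code} of the data is the sequence $\omega\in\mathcal C$ of truth values of the statements
\[
\|q-Tq\|\le\rho,\qquad f_j(q)-f_j(q')\le\rho
\]
for $q,q'\in\Omega\cap\mathbb Q^d$, $\rho\in\mathbb Q$ and $2\le j\le k$, listed in a fixed order. Each bit is found with at most two queries. Let $X\subset\mathcal C$ be the set of all codes. The functions $x\mapsto\|x-Tx\|$ and $f_j-f_j(0)$ are $2$-Lipschitz. Their restrictions to $\Omega$ are therefore determined by the code and depend continuously on it in the uniform metric. Thus each $S_j$ is a map from $X$ to $\mathcal K$, and $S_1$ is usc.

Let $W_0:=X$, and let $W_j$ be the set on which $S_j$ has nonempty interior, so that $W_j\subset W_{j-1}$. We claim that
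\begin{equation}\label{eq:persist}
\omega\in W_j,\ q\in S_j(\omega)\cap\mathbb Q^d\quad\Longrightarrow\quad q\in S_j(\omega')\text{ for all $\omega'$ near $\omega$}.
\end{equation}
For $j=1$, the statement $q\in S_1$ is a bit of the code. For $j\ge2$, choose a $d$-dimensional simplex in $S_j(\omega)$ with rational vertices $q_0,\dots,q_d$ and barycenter $b$. The equalities
\[
f_j(q_0)=\dots=f_j(q_d)=f_j(b)=f_j(q)
\]
are recorded by finitely many bits, so they hold for all $\omega'$ near $\omega$. A convex function that satisfies them is constant on the simplex. Hence $b$, and with it $q$, is a global minimizer of $f_j$. By induction $q\in S_{j-1}(\omega')$ for $\omega'$ near $\omega$, and \eqref{eq:persist} follows.

By \eqref{eq:persist}, $W_j$ is open. On $W_j$ the rational points are dense in $S_j$, so \eqref{eq:persist} also shows that $\{\omega\in W_j\mid S_j(\omega)\cap V\ne\varnothing\}$ is open for each open $V$. Induction and (U3) now show that $S_j$ is usc on $W_{j-1}$ and continuous on $W_j$.

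On $W_{j-1}\setminus W_j$ we apply Proposition \ref{prop:dim} with $K=S_j$ and find that $S_k$ is of class $r$ there. These sets and $W_k$ are $\Sigma^0_2$ and cover $X$. By (B3), $S_k$ is of class $r$ on $X$, and so is $P_{S_k}0$. Applying (B2) to each coordinate, we obtain continuous maps $\xi_{\bn}:X\to\R^d$ with
\[
P_{S_k(\omega)}0=\lim_{n_r\to\infty}\cdots\lim_{n_1\to\infty}\xi_{\bn}(\omega)\quad\text{for all }\omega\in X.
\]
The algorithm with index $\bn$ reads bits until the values of $\xi_{\bn}$ on the codes that begin with these bits form a set of diameter at most $1/n_1$. It then outputs one of these values. It stops because $\xi_{\bn}$ is continuous. These algorithms form a convergent tower of height $r$.
\end{proof}

Unlike Algorithm \ref{alg}, this tower comes from an existence argument. The theorem describes the information contained in the answers, and we make no claim about efficiency.

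\section{Data with prescribed solution sets}\label{sec:hard}

For the lower bounds we need data whose answers depend continuously on a parameter $\omega\in\mathcal C$, while their solution sets depend on it in a complicated way.

\begin{definition}\textbf{Family of order $p$.}
Let $B$ be a bounded closed convex subset of a Hilbert space $G$. A family of nonempty sets $K(\omega)$, $\omega\in\mathcal C$, has \emph{order} $p$ and \emph{base} $B$ if there are countably many nonempty closed convex sets $E_i\subset G$ and $\Sigma^0_p$ sets $A_i\subset\mathcal C$ such that
\begin{equation}\label{eq:order}
K(\omega)=B\cap\bigcap_{i:\ \omega\in A_i}E_i\quad\text{for all }\omega\in\mathcal C.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:lift}
Let $K$ have order $p+1\ge2$ and base $B$. Then there is a family $K'$ in $G\times\R$ of order $p$ and base $B\times[-1,1]$ such that, for each $\omega$, the maximizers of the last coordinate over $K'(\omega)$ form a set $K(\omega)\times\{v(\omega)\}$. Moreover, $K'(\omega)\supset B\times[-1,0]$.
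\end{lemma}

\begin{proof}
Each $A_i$ in \eqref{eq:order} is a countable union of $\Pi^0_p$ sets. After repeating the sets $E_i$ and renumbering by $i\in\N$, we may assume that every $A_i$ is $\Pi^0_p$. Choose $c_i>0$ so large that the concave function $\lambda_i:=1-\dist(\cdot,E_i)/c_i$ is nonnegative on $B$. Define
\[
K'(\omega):=\Bigl\{(x,z)\in B\times[-1,1]\ \Big|\ z\le\sum_{i:\ \omega\in A_i}2^{-i}\lambda_i(x)\Bigr\}.
\]
The sum lies between $0$ and $v(\omega):=\sum_{i:\,\omega\in A_i}2^{-i}\le1$. It equals $v(\omega)$ exactly when $x$ belongs to the nonempty set $K(\omega)$. This identifies the maximizers and proves the last assertion.

For each finite $J\subset\N$ put
\[
E'_J:=\Bigl\{(x,z)\in B\times\R\ \Big|\ z\le\sum_{i\notin J}2^{-i}\lambda_i(x)\Bigr\},\qquad A'_J:=\mathcal C\setminus\bigcup_{i\in J}A_i.
\]
The set $E'_J$ is nonempty, closed and convex, and $A'_J$ is $\Sigma^0_p$. Since the $\lambda_i$ are nonnegative on $B$, for $x\in B$ we have
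\[
\inf_{J:\ \omega\in A'_J}\ \sum_{i\notin J}2^{-i}\lambda_i(x)=\sum_{i:\ \omega\in A_i}2^{-i}\lambda_i(x).
\]
Hence $K'(\omega)=(B\times[-1,1])\cap\bigcap_{J:\,\omega\in A'_J}E'_J$, so $K'$ has order $p$.
\end{proof}

An exact answer at a fixed point may reveal infinitely many bits of $\omega$. We therefore place the fixed points in a hyperplane that the algorithms never hit. Let $\Theta$ be the set of irrational numbers in $(0,1)$.

\begin{definition}\textbf{Concealing family.}
A family of data indexed by $(\omega,\theta)\in\mathcal C\times\Theta$ is \emph{concealing} if there is a linear functional $\sigma$ on $H$ with the following property. For every $(\omega,\theta)$ and every query $u$ with $\sigma(u)\ne\theta$, the answer at $u$ is the same for all parameters in some neighborhood of $(\omega,\theta)$.
\end{definition}

\begin{lemma}\label{lem:conceal}
Given a concealing family and a tower, there is a $\theta\in\Theta$ such that each output $x_{\bn}$, computed for the parameters $(\omega,\theta)$, is a locally constant function of $\omega$.
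\end{lemma}

\begin{proof}
Run all algorithms of the tower for all parameters in a countable dense subset $\mathcal D$ of $\mathcal C\times\Theta$. This produces countably many queries. Choose $\theta\in\Theta$ different from the values of $\sigma$ at these queries.

Suppose that some algorithm, run for $(\omega,\theta)$, makes a query $u$ with $\sigma(u)=\theta$, and take the first such query. The finitely many earlier answers are the same throughout a neighborhood of $(\omega,\theta)$, so $u$ is queried throughout this neighborhood. The neighborhood meets $\mathcal D$, which contradicts the choice of $\theta$. Thus no query satisfies $\sigma(u)=\theta$, and each run is the same throughout a neighborhood of $(\omega,\theta)$.
\end{proof}

\begin{proposition}\label{prop:real}
Let $K$ have order $p$ and base $B\subset G$. Write the points of $H:=G\times\R^{p-1}\times\R$ as $(x,z_1,\dots,z_{p-1},s)$, and let $\Omega$ be a ball about the origin that contains $B\times[-1,1]^{p-1}\times[0,1]$. Then there is a concealing family of data with $p$ levels, with the fixed linear target functions $f_j=-z_{p+1-j}$, $2\le j\le p$, such that $S_p$ is the product of $K(\omega)$ and a single point of $\R^p$.
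\end{proposition}

\begin{proof}
Applying Lemma \ref{lem:lift} $p-1$ times gives a family $\widehat K$ of order $1$ and base $\widehat B:=B\times[-1,1]^{p-1}$. Maximizing $z_{p-1},\dots,z_1$ in turn over $\widehat K(\omega)$ leaves the product of $K(\omega)$ and a point. It remains to construct a concealing family of operators with fixed point sets $\widehat K(\omega)\times\{\theta\}$.

Write $\widehat K$ as in \eqref{eq:order}, with open sets $A_i$. Let $\widehat K_n(\omega)$ be the intersection of $\widehat B$ with those $E_i$ for which $A_i$ contains all sequences that share their first $n$ bits with $\omega$. This set depends only on these bits, and $\bigcap_n\widehat K_n(\omega)=\widehat K(\omega)$. Let $I_n(\theta)$ be the closed dyadic interval of length $2^{-n}$ that contains $\theta$, necessarily in its interior. Define
\begin{equation}\label{eq:g}
g(u)=g_{\omega,\theta}(u):=\sup_{n\ge1}2^{-n}\dist\bigl(u,\widehat K_n(\omega)\times I_n(\theta)\bigr).
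\end{equation}
This function is convex, nonnegative and $1$-Lipschitz, and its zero set is $\widehat K(\omega)\times\{\theta\}$. It has two further properties.

\smallskip
(G1) \emph{If $g(y)>0$, then there is a neighborhood of $y$ on which $g_{\omega',\theta'}=g$ for all $(\omega',\theta')$ near $(\omega,\theta)$.} Indeed, $g\ge g(y)/2$ on a small ball about $y$. For large $N$, the terms of \eqref{eq:g} with $n>N$ are at most $g(y)/4$ on this ball, whatever the parameters are. The first $N$ terms do not change when the parameters stay near $(\omega,\theta)$.

\smallskip
(G2) \emph{If $w\in\widehat K(\omega)$, then $g(w,\theta+\eta)=o(|\eta|)$ as $\eta\to0$.} Indeed, for each $N$ and all small $|\eta|$ we have $\theta+\eta\in I_N(\theta)$, and then $g(w,\theta+\eta)\le2^{-N}|\eta|$.

\smallskip
Let $\prox_g$ be the proximal mapping of $g$, so that $y=\prox_gu$ if and only if $u-y\in\partial g(y)$. Put $T:=P_\Omega\circ\prox_g$. The two factors are firmly nonexpansive and have common fixed points, so $\Fix(T)=\Omega\cap g^{-1}(0)=\widehat K(\omega)\times\{\theta\}$.

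Let $\sigma$ be the coordinate $s$. Suppose that $\sigma(u)\ne\theta$, and let $y:=\prox_gu$. If $g(y)=0$, then $y=(w,\theta)$ with $w\in\widehat K(\omega)$. The subgradient inequality and (G2) then give $(\sigma(u)-\theta)\eta\le o(|\eta|)$ for both signs of $\eta$, which is impossible. Hence $g(y)>0$. By (G1), $u-y\in\partial g_{\omega',\theta'}(y)$ for all nearby parameters, so $Tu$ is the same for all of them.
\end{proof}

\section{The number of limits}\label{sec:main}

The inner limits of a data-compatible tower need not exist, so we need the following substitute for (B2). Here $\chi_A$ equals $1$ on $A$ and $0$ elsewhere.

\begin{lemma}\label{lem:limsup}
Let $A\subset\mathcal C$, and let $\varphi_{\bn}$, $\bn\in\N^h$, be continuous real functions on $\mathcal C$ such that, pointwise,
\begin{equation}\label{eq:chi}
\limsup_{n_h\to\infty}\cdots\limsup_{n_1\to\infty}|\varphi_{\bn}-\chi_A|=0.
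\end{equation}
Then $A$ is $\Pi^0_{h+1}$.
\end{lemma}

\begin{proof}
Given any array of continuous functions with $h\ge0$ indices, say that a set \emph{separates} the array if it contains all points where the iterated lower limit exceeds $1/2$ and no point where the iterated upper limit is less than $1/2$. We show by induction that every such array is separated by a $\Sigma^0_{h+1}$ set $U$ and by a $\Pi^0_{h+1}$ set $V$.

For $h=0$ take $U=\{\varphi>1/2\}$ and $V=\{\varphi\ge1/2\}$. For $h\ge1$, let the $\Sigma^0_h$ set $U_n$ and the $\Pi^0_h$ set $V_n$ separate the subarray with $n_h=n$. A point of the first kind belongs to both $U_n$ and $V_n$ for all large $n$, and a point of the second kind belongs to neither for all large $n$. Hence we may take
\[
U:=\bigcup_m\bigcap_{n\ge m}V_n,\qquad V:=\bigcap_m\bigcup_{n\ge m}U_n.
\]
Under \eqref{eq:chi} the only separating set is $A$, so $A=V$.
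\end{proof}

We can now solve Problem \ref{prob}.

\begin{theorem}\label{thm:main}
Let $k\ge1$. If $d<\infty$, then
\begin{align}
\hcomp(k,d)&=\max\{1,\min\{k-1,d-1\}\},\\
\hconv(k,d)&=\max\{1,\min\{k,d-1\}\}.
\end{align}
If $d=\infty$, then
\begin{equation}
\hcomp(k,d)=\hconv(k,d)=k.
\end{equation}
The lower bounds hold even for fixed linear target functions. Those for $\hcomp$ hold even if, in addition, the solution is known to be unique.
\end{theorem}

\begin{proof}
The upper bounds follow from Theorems \ref{thm:levels} and \ref{thm:dim} and from $\hcomp\le\hconv$. Since heights are at least $1$, we need only prove lower bounds $p\ge2$.

In each of the three cases below $d\ge p+1$, so we may write $H=G\times\R^p$ with $G\ne\{0\}$. Let $e\in G$ be a unit vector. We specify a family $K$ of order $p$ in $G$ and take the data of Proposition \ref{prop:real}. Target functions that are not specified are zero. Given a tower of height $h$, we fix $\theta$ by Lemma \ref{lem:conceal}, so that all outputs $x_{\bn}$ are continuous in $\omega$. We assume that $h<p$ and derive a contradiction.

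\smallskip
\emph{(a) Convergence, with $d<\infty$ and $p=\min\{k,d-1\}$.}
By (B1) there are disjoint $\Sigma^0_p$ sets $A^0,A^1$ that no $\Delta^0_p$ set separates. Let $B$ be the segment $[0,e]$. Put $K(\omega):=\{0\}$ on $A^0$, $K(\omega):=\{e\}$ on $A^1$, and $K(\omega):=B$ elsewhere. This family has order $p$.

If the tower is convergent, then the iterated limit $\varphi$ of $\varphi_{\bn}:=\langle e,x_{\bn}\rangle$ exists everywhere and is of class $h$ by (B2). It equals $0$ on $A^0$ and $1$ on $A^1$. The disjoint sets $\{\varphi\le0\}$ and $\{\varphi\ge1\}$ are $\Pi^0_{h+1}$, hence $\Pi^0_p$. By (B1) a $\Delta^0_p$ set separates them. It also separates $A^0$ from $A^1$, a contradiction.

\smallskip
\emph{(b) Data-compatibility, with $d<\infty$ and $p=\min\{k-1,d-1\}$.}
Let $A$ be $\Sigma^0_p$ but not $\Pi^0_p$. With the same base, put $K(\omega):=\{e\}$ on $A$ and $K(\omega):=B$ elsewhere. Add the level $f_{p+1}:=\langle e,\cdot\rangle$. The solution is now unique, and its component in $G$ is $\chi_A(\omega)e$. Therefore $\varphi_{\bn}:=\|P_Gx_{\bn}\|$ satisfies
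\begin{equation}\label{eq:phi}
|\varphi_{\bn}-\chi_A|\le\dist(x_{\bn},S_k).
\end{equation}
If the tower is data-compatible, then Lemma \ref{lem:limsup} shows that $A$ is $\Pi^0_{h+1}$, hence $\Pi^0_p$, a contradiction.

\smallskip
\emph{(c) Data-compatibility, with $d=\infty$ and $p=k$.}
Take $A$ as in (b) and write it as a union of $\Pi^0_{p-1}$ sets $R_i$. The sets $D_i:=R_i\setminus\bigcup_{j<i}R_j$ are $\Delta^0_p$ and partition $A$. Let $\{e_i\}$ be an orthonormal sequence in $G$ and let $B$ be the closed unit ball of $G$. Define $K(\omega)\subset B$ by the constraints
\[
x\in\overline{\operatorname{span}}\{e_i\},\qquad \langle e_i,x\rangle=1\ \text{ if }\omega\in D_i,\qquad \langle e_i,x\rangle=0\ \text{ if }\omega\notin D_i.
\]
Then $K(\omega)=\{e_i\}$ on $D_i$ and $K(\omega)=\{0\}$ outside $A$. The family has order $p$, since each $D_i$ and its complement are $\Sigma^0_p$. With only $p=k$ levels the solution is unique, and its component in $G$ has norm $\chi_A(\omega)$. Thus \eqref{eq:phi} holds and we reach the same contradiction.
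\end{proof}

\begin{remark}
For $k=2$, the data of case (c) satisfy all assumptions of \cite[Theorem 6.1]{CZZ} except the relative compactness of $T(H)$. We only have to check that every orbit $u^i=(w^i,s^i)$ of $T$ converges in norm. Since $T$ is averaged, the orbit converges weakly to a fixed point, so $s^i\to\theta$. By Lemma \ref{lem:lift}, $\widehat K(\omega)$ contains a closed ball of $G\times\R$, say with center $w$ and radius $\rho$. If $w^{i+1}\ne w^i$, we compare the distances from $u^i$ and $u^{i+1}$ to the fixed point $(w-\rho(w^{i+1}-w^i)/\|w^{i+1}-w^i\|,\theta)$ and obtain
\[
2\rho\|w^{i+1}-w^i\|\le\|u^i-(w,\theta)\|^2-\|u^{i+1}-(w,\theta)\|^2.
\]
Hence $\{w^i\}$ is a Cauchy sequence. So compactness cannot be weakened to boundedness in that theorem, for the HSM or for any other iterative process.
\end{remark}

\begin{remark}
The lower bounds also hold for randomized towers that succeed almost surely for all data, provided that the queries and outputs are random variables. In Lemma \ref{lem:conceal}, choose a $\theta$ that is not an atom of any of the countably many random values of $\sigma$. Then the outputs are almost surely continuous in $\omega$, and we may project them onto $\Omega$. By dominated convergence and Fatou's lemma, the expectations of the $\varphi_{\bn}$ are continuous and obey the limit relations used in (a)--(c).
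\end{remark}

\section{Inconsistent constraints and hard and soft constraints}\label{sec:proj}

Simultaneous and string-averaging methods use only projections onto individual sets. Let $\Gamma_1=\{C_i\}_{i=1}^{m_1}$ and $\Gamma_2=\{Q_i\}_{i=1}^{m_2}$ be families of nonempty closed convex subsets of $\Omega$, with intersections $C$ and $Q$. Let $f$ be convex and $1$-Lipschitz. In this section the answer to a query consists of its projections onto all the individual sets, together with the value and a subgradient of $f$. Put $T_1:=m_1^{-1}\sum_iP_{C_i}$ and $T_2:=m_2^{-1}\sum_iP_{Q_i}$. We consider the problems of \cite[Sections 8 and 9]{CZZ}.
\begin{itemize}
\item[(P1)] Minimize $f$ over $\Fix(T_1)$, which is the set of minimizers of the proximity function $\sum_i\dist(\cdot,C_i)^2$. Here $C$ may be empty.
\item[(P2)] For nonempty and disjoint $C$ and $Q$, find a point of the hard constraints set $C$ that is nearest to the soft constraints set $Q$.
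\item[(P3)] Minimize $f$ over the solutions of (P2).
\end{itemize}

\begin{theorem}\label{thm:proj}
The least heights of towers for these problems are as follows.
\[
\begin{array}{c|cc|cc}
 & \multicolumn{2}{c|}{5\le d<\infty} & \multicolumn{2}{c}{d=\infty}\\
 & \text{data-compatible} & \text{convergent} & \text{data-compatible} & \text{convergent}\\ \hline
\mathrm{(P1)},\ \mathrm{(P2)} & 1 & 2 & 2 & 2\\
\mathrm{(P3)} & 2 & 3 & 3 & 3
\end{array}
\]
The first row also holds for $d=4$. The lower bounds hold even for $m_1=2$, $m_2=1$, $C\ne\varnothing$ and linear $f$.
\end{theorem}

\begin{proof}
Problem (P1) has two levels. For the other two, consider in $H\times H$ the operator $T(x,y):=(T_1x,T_2y)$, whose fixed point set is $C\times Q$. Put $f_2(x,y):=\|x-y\|/\sqrt2$ and $f_3(x,y):=f(x)$. The first components of the points of $S_2$ and $S_3$ are the solutions of (P2) and (P3), respectively. Theorem \ref{thm:levels} gives all the upper bounds.

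For the lower bounds, let $p\ge2$ and add a coordinate $t$ to the space of Proposition \ref{prop:real}. With $\widehat B$ and $g$ as in its proof, put
\begin{gather*}
C_1:=\{(u,t)\in(\widehat B\times[0,1])\times[0,1]\mid g(u)\le t\},\qquad C_2:=\widehat B\times[0,1]\times\{0\},\\
Q:=B\times[-1,1]^{p-2}\times\{2\}\times[0,1]\times\{0\}.
\end{gather*}
Then $\Fix(T_1)=C=\widehat K(\omega)\times\{\theta\}\times\{0\}$, and $\dist(\cdot,Q)=2-z_{p-1}$ on $C$. So finding the points of $C$ nearest to $Q$ is the second level in Proposition \ref{prop:real}.

We check that this family is concealing, with $\sigma$ still the coordinate $s$. Only $C_1$ depends on the parameters. Let $(y,t'):=P_{C_1}(u,t)$, where $\sigma(u)\ne\theta$. Suppose that $g(y)=0$, so that $y=(w,\theta)$ with $w\in\widehat K(\omega)$. For small $|\eta|$ the point
\[
\bigl(w,\theta+\eta,\max\{t',g(w,\theta+\eta)\}\bigr)
\]
lies in $C_1$, and by (G2) its last coordinate is $t'+o(|\eta|)$. The variational inequality for the projection gives $(\sigma(u)-\theta)\eta\le o(|\eta|)$, which is impossible. Hence $g(y)>0$. By (G1), the sets $C_1$ for all nearby parameters coincide near $(y,t')$. They have the same normal cone there, so they give the same projection of $(u,t)$.

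The arguments in the proof of Theorem \ref{thm:main} now apply whenever $d\ge p+2$. For (P1), with $f=-z_1$, and for (P2), we use cases (a) and (c) with $p=2$. For (P3) we take as $f$ the target function of the third level, and we use case (b) with $p=2$ and cases (a) and (c) with $p=3$.
\end{proof}

In particular, no iterative projection method converges to a solution for all problems of minimizing a linear function over the nonempty intersection of two compact convex sets in $\R^4$. Convergent methods for (P2) are known for polyhedra \cite{ACJ} and for compact strictly convex sets \cite{CMR}, and the theorem shows that some restriction on the sets is necessary. The approach to (P3) in \cite[Section 9]{CZZ} uses projections onto the whole sets $C$ and $Q$. With individual projections only, no iterative process is data-compatible for all instances of (P3).

\section{One limit for semi-algebraic data}\label{sec:tame}

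The lower bounds concern methods that must work for all data. For semi-algebraic data, such as half-space constraints with a discrete total variation target function, a fixed diagonal of Algorithm \ref{alg} converges. It needs no knowledge of degrees or of error bound constants.

\begin{proposition}
Let $d<\infty$ and let $T,f_2,\dots,f_k$ be semi-algebraic. In Algorithm \ref{alg} take $l=k+1$, $n_1=n$ and $n_j=\lceil\log(1+n_{j-1})\rceil$ for $2\le j\le k$. Then $x_{\bn}\to z:=P_{S_k}0$ as $n\to\infty$.
\end{proposition}

\begin{proof}
We use the \L ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}: if $\alpha$ and $\beta$ are continuous semi-algebraic functions on a compact semi-algebraic set, and $\alpha$ vanishes wherever $\beta$ does, then $|\alpha|\le c|\beta|^a$ for some $c>0$ and $a\in(0,1]$. The sets $S_j$ are semi-algebraic. Hence there are $c$ and $a$ such that, for all $x\in\Omega$ and $2\le j\le k+1$,
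\begin{equation}\label{eq:loj}
\begin{aligned}
\dist(x,S_1)&\le c\|x-Tx\|^a,\\
\dist(x,S_j)&\le c\bigl(\dist(x,S_{j-1})+(f_j(x)-f_j(z))_+\bigr)^a.
\end{aligned}
\end{equation}
Let $x:=x_{\bn}$ and $\eta_j:=\dist(x,S_j)+(F_{j+1}(x)-F_{j+1}(z))_+$ for $1\le j\le k$. Lemma \ref{lem:switch} gives $\eta_1=O(n_1^{-a})$. For $2\le j\le k$ we have $f_j(x)-f_j(z)\ge-\dist(x,S_{j-1})$ and $|F_{j+1}(x)-F_{j+1}(z)|\le2k$. Together with \eqref{eq:F} and \eqref{eq:loj}, these inequalities yield
\[
F_{j+1}(x)-F_{j+1}(z)\le n_j\eta_{j-1},\qquad \dist(x,S_j)\le c\,(\eta_{j-1}+2k/n_j)^a.
\]
Since $n_{j-1}\ge\exp(n_j-1)-1$, induction gives $\eta_j=O(n_j^{-a})$ for all $j\le k$. Finally, \eqref{eq:loj} with $j=k+1$ gives $\|x-z\|\le c\,\eta_k^a\to0$.
\end{proof}

\end{document}
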